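# Limits of composite likelihood model selection for hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Summary

To leading order, a composite likelihood whose components involve at most $k$ observations sees only the $k$-dimensional marginals of the true process. We study the Kullback–Leibler divergence per observation that is lost, in the worst case over stationary ergodic truths, by the best model selection rule based on these marginals.

Let a fixed positive finite-alphabet process with forgetting rate $r\in(0,1)$ compete with a fixed positive Markov chain. With blocks of consecutive observations, the loss has upper exponential rate $r$. If all symbols but one are regenerative, arbitrary lags improve this rate to exactly $r/(1+\sqrt{1-r^2})$. Arbitrary lags give a strict improvement for every dependent binary two-state hidden Markov model with positive parameters, and none in a parity example.

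We also treat the hidden Markov and second-order Markov families that Varin and Vidoni compare on the Old Faithful data. With unrestricted parameters, and truths that exclude two successive short eruptions, the loss has exact order $1/k$ for blocks and $1/k^2$ for arbitrary lags.

*Some key words:* approximate inclusion–exclusion; composite likelihood; hidden Markov model; minimax regret; misspecification; renewal process.

## 1 Introduction

Varin & Vidoni (2003, 2005) introduced the composite likelihood information criterion, CLIC, as a way of choosing a model for prediction when no candidate need be true. The criterion estimates a composite Kullback–Leibler divergence, which may rank models differently from the ordinary divergence. In their 2003 analysis of the Old Faithful data, a hidden Markov model and a second-order Markov chain reach the same tripletwise likelihood, and the CLIC and the AIC disagree. One can use larger components, other weights or more distant observations. We ask how much any such change can achieve.

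Gao & Song (2010) prove selection consistency for a composite version of the BIC, and Ng & Joe (2014) compare composite and full criteria for nested models under local alternatives. For hidden Markov models, Rydén (1994) studies estimation from blocks, and Douc & Moulines (2012) study full likelihood under misspecification. The closest lower bound that we know is that of Sharan, Kakade, Liang & Valiant (2018). They find the worst-case order $(\log m)/k$ for predicting an $m$-state hidden Markov process from its last $k$ values. Our problem differs in that two misspecified candidates must be ranked, and the observations may be placed anywhere. We know of no earlier sharp rates for it.

Our main tool is approximate inclusion–exclusion, developed by Linial & Nisan (1990) and Kahn, Linial & Samorodnitsky (1996). We use, in particular, a pair of distributions due to Bogdanov, Mande, Thaler & Williamson (2019). The lower bounds follow the familiar strategy of matching moments, as in Cai & Low (2011).

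Section 2 defines the minimax regret. Section 3 treats two fixed candidates, and Section 4 treats the two parametric geyser models. The lemmas are proved in the Appendix.

## 2 Model selection using marginals of order $k$

Let $g$ be the law of a stationary process $Y$ on a finite alphabet $\mathcal A$. We write $y_s^t=y_s\cdots y_t$, denote concatenation of words by juxtaposition, and give the empty word probability one. For a candidate law $f$ and two models $\mathcal M_0,\mathcal M_1$, put

$$\ell(g,f)=\lim_{n}\frac1nE_g\log f(Y_1^n),\qquad V_i(g)=\sup_{f\in\mathcal M_i}\ell(g,f),\qquad \Delta(g)=V_1(g)-V_0(g).$$

The limit exists in all the cases below. Thus $\Delta(g)$ is the amount by which $\mathcal M_1$ is closer to $g$ than $\mathcal M_0$, in Kullback–Leibler divergence per observation.

**Definition 1.** Two laws are *$k$-equivalent* if their marginals agree on every set of at most $k$ positions. They are *block $k$-equivalent* if their marginals agree on every interval of at most $k$ positions.

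**Definition 2.** Given a class $\mathcal G$ of possible truths, a *rule* assigns one of the two models to each $g\in\mathcal G$. Its *regret* at $g$ is $|\Delta(g)|$ if it selects the worse model, and zero otherwise. A rule has *order $k$* if it makes the same choice at $k$-equivalent laws. The infimum of the worst-case regret over such rules is $R_k$. *Block rules* and their minimax regret $B_k\ge R_k$ are defined likewise from block $k$-equivalence.

**Example** Consider a composite loglikelihood built from the translates of finitely many components, with fixed real weights. Under a uniform law of large numbers, its maximum divided by $n$ converges to a function of the marginals of those components. Unless the limits for the two models are tied, no penalty of size $o(n)$ affects the eventual choice. Breaking ties by a fixed convention, we obtain the following rules.

(i) A pairwise likelihood, with any lags, gives a rule of order 2.

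(ii) The likelihood of successive triplets gives a block rule of order 3.

(iii) The conditional likelihood with components $f(y_t\mid y_{t-k+1}^{t-1})$ (Azzalini 1983) gives a block rule of order $k$. $\diamond$

Two observations apply to either kind of equivalence.

* **(U)** If $|\Delta(g)-\Delta(g')|\le e$ for all equivalent $g,g'$, the minimax regret is at most $e$. Indeed, select $\mathcal M_1$ on exactly those equivalence classes where $\Delta\ge0$ throughout.
* **(L)** If two equivalent laws satisfy $\Delta(g^+)=-\Delta(g^-)\ge e$, the minimax regret is at least $e$.

The laws $g^\pm$ will be stationary concatenations of independent, identically distributed words from a finite list. Such a process is an ergodic function of a finite Markov chain. The word lengths will have greatest common divisor one, so the process is also mixing. The two laws will differ only in the distribution $\mu^\pm$ of one type of word, which has a fixed length. Conditioning on the positions and types of the words shows that $g^\pm$ inherit either equivalence from $\mu^\pm$.

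## 3 The minimax regret for two fixed candidates

For a stationary law $f$, set $\gamma_1(y)=\log f(y)$ and

$$\gamma_j(y_1^j)=\log\frac{f(y_1^j)f(y_2^{j-1})}{f(y_1^{j-1})f(y_2^j)},\qquad j\ge2 .$$

This is the change in the log-probability of $y_j$ caused by adding $y_1$ to the conditioning past. By telescoping,

$$\log f(y_1^n)=\sum_{1\le s\le t\le n}\gamma_{t-s+1}(y_s^t).\tag{1}$$

**Assumptions** In this section $\mathcal M_1=\{f\}$, $\mathcal M_0=\{h\}$, and $\mathcal G$ consists of all stationary ergodic laws.

A. Every word has positive probability under $f$, and the *forgetting rate* $r=\limsup_j\|\gamma_j\|_\infty^{1/j}$ lies in $(0,1)$.

B. The law $h$ is a stationary Markov chain of finite order under which every word has positive probability.

The inequality $r<1$ is the usual exponential forgetting of the filter. It holds for finite hidden Markov models with positive transition probabilities (Cappé, Moulines & Rydén 2005, Ch. 4). Define

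$$\kappa(s)=\frac{s}{1+\sqrt{1-s^2}},\qquad s_p=\limsup_j\Big\{\sum_{w\in\mathcal A^j}|\gamma_j(w)|^p\Big\}^{1/j}\quad(p\ge1).$$

The ratio $s_p/r^p$ is nonincreasing in $p$, and so it has a limit $\sigma\in[1,|\mathcal A|]$. Informally, $\sigma^j$ counts the words of length $j$ along which forgetting is slowest. A symbol $a$ is *regenerative* if $f(xaz)f(a)=f(xa)f(az)$ for all words $x,z$.

**Theorem 1.** *Under Assumptions A and B, the following hold.*

*(i) $\limsup_k B_k^{1/k}=r$.*

*(ii) $\limsup_kR_k^{1/k}\le\kappa(s_p)^{1/p}$ for every $p\ge1$ with $s_p<1$. In particular, $\limsup_kR_k^{1/k}<r$ if $\sigma<2$.*

*(iii) If all symbols but one are regenerative, then $\limsup_kR_k^{1/k}=\kappa(r)$.*

*Proof.* Take $k$ larger than the order of $h$, so that $\ell(g,h)$ is constant on equivalence classes. By (1), $\ell(g,f)=\sum_jE_g\gamma_j$.

(i) The terms with $j\le k$ agree for block $k$-equivalent laws. Hence (U) gives $B_k\le2\sum_{j>k}\|\gamma_j\|_\infty$.

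For the converse, fix $r'\in(0,r)$. For infinitely many $j$, Lemma 3 supplies words $u,u',w,v,v'$ of length $j$. Let $\mu^+$ be uniform on $\{uwv,u'wv'\}$ and $\mu^-$ uniform on $\{uwv',u'wv\}$. An interval of length $j$ cannot meet both outer words, so these laws are block $j$-equivalent. Lemma 4 gives $B_j\ge\delta r'^j/(6j)$. Now let $r'\uparrow r$.

(ii) Let $g,g'$ be $k$-equivalent and $w\in\mathcal A^j$. Evaluate the polynomial $P_{j,k}$ of Lemma 1 at the Hamming distance $d(Y_1^j,w)$. The result is a sum of functions of at most $k$ observations, so $|g(w)-g'(w)|\le2\varepsilon(j,k)$. Since also $\sum_w|g(w)-g'(w)|\le2$, Hölder's inequality gives

$$|\Delta(g)-\Delta(g')|\le2\sum_j\Big\{\varepsilon(j,k)\sum_{w}|\gamma_j(w)|^p\Big\}^{1/p}.$$

By Lemma 1, this is $O\{\kappa(s)^{k/p}\}$ for every $s\in(s_p,1)$. Apply (U) and let $s\downarrow s_p$. The last assertion follows because $s_p\to0$ and $\kappa(s_p)/r^p\to\sigma/2$ as $p\to\infty$.

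(iii) Call the exceptional symbol 1, and call one of the others 0. If $w$ contains a regenerative symbol, then $f(xwz)$ is a function of $x$ times a function of $z$. In that case $\gamma_{|w|+2}(awb)$ vanishes for all symbols $a,b$, and so does the quantity $D(w;x,z)$ of Lemma 3. Thus each $\gamma_j$ is supported on at most $|\mathcal A|^2$ words, and $s_1=r$. Part (ii) gives the upper bound.

It also follows that the middle word in Lemma 3 is $1^j$. Let $k=\lfloor j\sqrt{1-r'^2}\rfloor$, and take $\alpha^\pm$ from Lemma 2 with $n=j$. Choose the outer words uniformly from $\{u,u'\}\times\{v,v'\}$. Under $\mu^\pm$, draw the middle word from $\alpha^\pm$ if the outer pair is $(u,v)$ or $(u',v')$, and from $\alpha^\mp$ otherwise. These laws are $k$-equivalent, and

$$\sum_W(\mu^+-\mu^-)(W)\log f(xWz)=\tfrac12\operatorname{pr}(S_j>k)\,D(1^j;x,z).$$

Lemma 4 gives $R_k\ge\delta r'^j\operatorname{pr}(S_j>k)/(6j)$. By (5), $\limsup R_k^{1/k}\ge\kappa(r')$. Let $r'\uparrow r$. $\square$

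The rate in (i) is attained by Azzalini's conditional likelihood, whose log-components have expectation $\sum_{j\le k}E_g\gamma_j$. The rate in (iii) is also attained by an explicit statistic. Replace each $\gamma_j(y)$ in (1) by $\sum_w\gamma_j(w)P_{j,k}\{d(y,w)\}$. This gives a sum of functions of at most $k$ observations. For each $s\in(r,1)$, it lies within $O\{n\kappa(s)^k\}$ of the full loglikelihood, uniformly over samples.

As $r\uparrow1$, the exponent $-\log r$ is asymptotic to $1-r$, whereas $-\log\kappa(r)$ is asymptotic to $\sqrt{2(1-r)}$. Under (iii), the gain from non-neighbouring observations is therefore greatest when forgetting is slow.

**Example (continued)** We consider three hidden Markov candidates.

(i) Let a Markov chain with positive transition matrix $\Gamma$ be observed with each value missing independently, with a fixed probability in $(0,1)$. Every symbol except "missing" is regenerative. When states $a,b$ are separated by $j$ missing values, $\gamma_{j+2}=\log\{\Gamma^{j+1}(a,b)/\pi(b)\}$, where $\pi$ is the stationary distribution. All other values of $\gamma_{j+2}$ are zero. Hence $r$ is the second largest eigenvalue modulus of $\Gamma$, and Theorem 1(iii) applies whenever it is nonzero.

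(ii) Let $f$ be a binary two-state hidden Markov model with positive transition and emission probabilities and dependent observations. Lemma 5 shows that $\sigma<2$. Block rules are therefore never rate-optimal for these models.

(iii) The threshold 2 cannot be raised. On the alphabet $\{+1,-1,*\}$, place stars independently with probability $1/3$. Fill the runs between them independently, giving a run $x$ of $j\ge1$ signs the probability $2^{-j}\{1+r^j\chi(x)\}$, where $\chi(x)$ is the product of the signs. This process is a function of a finite Markov chain. To see this, draw uniform symbols, mark each with probability $r$, and reset the last sign of each fully marked run to make its product $+1$.

The star is regenerative. Put $z=r^j\chi(x)$. Relative to the uniform law, $*x*$ has probability $1+z$, each of $*x$ and $x*$ has probability $1+z/3$, and $x$ has probability $1+z/9$. Hence $\|\gamma_{j+2}\|_\infty=O(r^j)$ and $\gamma_{j+2}(*x*)\sim4z/9$, while $\gamma_{j+2}$ vanishes on words with an interior star. The forgetting rate is $r$, and $\sigma=2$.

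Let $\mu^\pm$ be uniform on the words $*x*$ with $|x|=k+1$ and $\chi(x)=\pm1$. These laws are $k$-equivalent, and Lemma 4 applies with $D=r^{k+1}$. Together with Theorem 1(i), this gives $R_k^{1/k}\to r$. $\diamond$

## 4 The Old Faithful geyser models

Code short eruptions as 0 and long ones as 1. The models of Varin & Vidoni (2003, §4) give the word 00 probability zero. We therefore take $\mathcal G$ to be the stationary ergodic binary laws with $g(00)=0$. Write

$$m=g(0),\qquad\nu_j=g(01^{j-1}0),\quad j\ge2 .$$

Then $\sum\nu_j=m$ and $\sum j\nu_j\le1$, with equality unless $m=0$. Under both models the gaps between successive zeros are independent, with some law $(u_j)$. Thus $\ell(g,f)=\sum\nu_j\log u_j$ when $m>0$.

The model $\mathcal M_0$ is the second-order Markov chain. It has $u_2=b$ and $u_j=(1-b)c(1-c)^{j-3}$ for $j\ge3$, with $b,c\in(0,1)$. Hence $V_0(g)$ depends only on $m$ and $\nu_2$.

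The hidden Markov model has two latent states. State 0 always moves to state 1, and emits 1 with probability $\rho$. State 1 moves to state 0 with probability $a$, and always emits 1. The gaps have generating function $a(1-\rho)z^2/\{1-(1-a)z-a\rho z^2\}$. The relations $1-a=\lambda(1-r)$ and $a\rho=r\lambda^2$ define a bijection between $(a,\rho)\in(0,1)^2$ and $(\lambda,r)\in(0,1)^2$. In these parameters,

$$u_j=\frac{(1-\lambda)(1+r\lambda)}{1+r}\,\lambda^{j-2}\{1-(-r)^{j-1}\}.$$

Put $\phi_r(j)=\log\{1-(-r)^{j-1}\}$. For every $g\in\mathcal G$,

$$\ell(g;\lambda,r)=m\log\frac{(1-\lambda)(1+r\lambda)}{1+r}+(1-2m)\log\lambda+\sum_j\nu_j\phi_r(j).\tag{2}$$

For a fixed $r_0\in(0,1]$, let $\mathcal M_1$ consist of the laws with $r\le r_0$. The choice $r_0=1$ gives the whole model.

**Theorem 2.** *For these models and this class $\mathcal G$, the following hold as $k\to\infty$.*

*(i) If $r_0<1$, then $B_k^{1/k}\to r_0$ and $R_k^{1/k}\to\kappa(r_0^2)$.*

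*(ii) If $r_0=1$, then $B_k\asymp k^{-1}$ and $R_k\asymp k^{-2}$.*

*Proof.* The lower bounds come from Lemma 7. For $B_k$, take $n=\lceil k/2\rceil$. For $R_k$ in (i), take $n=\lceil k/\sqrt{1-r_0^4}\,\rceil$ and use (5) with $s=r_0^2$. For $R_k$ in (ii), take $n=k^2$ and use the central limit theorem.

For the upper bounds we use (U). Let $g,g'$ be equivalent, with $k\ge3$. They have the same $m$ and the same $V_0$, so only the last sum in (2) matters.

In case (i), $|\phi_r(j)|\le Cr_0^j$. Under block equivalence $\nu_j=\nu_j'$ for $j<k$, so $B_k=O(r_0^k)$. The $j-1$ positions between two given sites contain at most $\lfloor j/2\rfloor$ zeros, because 00 is excluded. Apply the polynomial of Lemma 1 to their number, and multiply by the indicators of zeros at the two sites. Under $k$-equivalence this gives

$$|\nu_j-\nu_j'|\le2\varepsilon(\lfloor j/2\rfloor,k-2)\le2(j+1)^{1/2}s^{-j/2}\kappa(s)^{k-2}.$$

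Summing against $r_0^j$ yields $R_k=O\{\kappa(s)^k\}$ for every $s\in(r_0^2,1)$.

In case (ii), put $K=k$ for block equivalence and $K=k^2$ for $k$-equivalence. Let $r'=1-1/K$. If $r>r'$, replacing $r$ by $r'$ does not decrease the first term of (2) or any term with odd $j$. For even $j$, $\phi_{r'}(j)\ge\phi_r(j)+j\log r'$. Restricting to $r\le r'$ therefore changes $V_1$ by at most $-\log r'\le2/K$.

For $r\le r'$ we have $1-r^{j-1}\ge\frac14\min(1,j/K)$, and so

$$|\phi_r(j)|\le\log4+\max\{0,\log(K/j)\}.\tag{3}$$

Since $\sum_{j\ge K}(\nu_j+\nu_j')\le2/K$, the terms with $j\ge K$ contribute $O(1/K)$. Under block equivalence the other terms agree. Under $k$-equivalence, Lemma 6 bounds the sum of $|\nu_j-\nu'_j|$ over $2^{-i-1}K<j\le2^{-i}K$ by $C2^{-i}/K$. By (3), the total contribution is $O\{K^{-1}\sum_{i\ge0}(i+3)2^{-i}\}=O(1/K)$. $\square$

The tripletwise estimates $\hat a=0.8948$ and $\hat\rho=0.2585$ reported by Varin and Vidoni correspond to $r\approx0.804$. With this value of $r_0$, the two rates in (i) are about $0.804$ and $0.367$. Asymptotically, blocks then need about 4.6 times as many observations per component to reach the same regret.

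For the whole model, (ii) allows a comparison with the bounded penalty of the CLIC. The regret accumulated over $n$ observations, $nR_k$, stays bounded only if $k$ is at least of order $\sqrt n$. For blocks, $k$ must be at least of order $n$.

## 5 Conclusions

The lower bounds above hold for every choice of lags and weights, because they concern the information in the marginals themselves. In the regenerative cases treated here they are sharp, and they show that consecutive blocks use this information inefficiently. The results are worst-case statements about population criteria, and Theorem 1 concerns fixed candidates. We have not shown that the rate of $R_k$ can be reached by a composite likelihood with nonnegative weights. Nor have we found its exact value for a general two-state hidden Markov model.

## A Appendix

Throughout, $S_n$ is a sum of $n$ independent fair signs. Given $s\in(0,1)$, let $\theta>0$ satisfy $\cosh\theta=1/s$. Then $\tanh\theta=\sqrt{1-s^2}$ and $e^{-\theta}=\kappa(s)$. Lemmas 1 and 2 record known tools in the form that we need.

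**Lemma 1.** *There is a polynomial $P_{n,k}$ of degree at most $k$ whose error $\varepsilon(n,k)=\max_{i\in\{0,\dots,n\}}|P_{n,k}(i)-1_{\{i=0\}}|$ satisfies*

$$\varepsilon(n,k)\le(2n+1)^{1/2}s^{-n}\kappa(s)^k\qquad\text{for all }s\in(0,1).$$

*Proof.* For $k\ge n$, interpolate. Otherwise take the least squares approximation on $\{0,\dots,n\}$. The discrete Chebyshev polynomials $t_d$ (Szegő 1975, §2.8) are orthogonal on this set, with

$$|t_d(0)|=\frac{n!}{(n-d)!},\qquad\sum_{i=0}^nt_d(i)^2=\frac{(n+d+1)!}{(2d+1)(n-d)!}.$$

Hence $t_d(0)^2/\sum_it_d(i)^2=A_d-A_{d+1}$, where $A_d=\binom{2n}{n+d}/\binom{2n}{n}$. The residual sum of squares is therefore

$$A_{k+1}\le(2n+1)\operatorname{pr}(S_{2n}=2k+2)\le(2n+1)(\cosh\theta)^{2n}e^{-2k\theta}.\qquad\square$$

**Lemma 2** (Bogdanov et al. 2019, Theorem 1.1). *For $n>k$ there are $k$-equivalent laws $\alpha^\pm$ on $\{0,1\}^n$ with*

$$\alpha^+(1^n)-\alpha^-(1^n)=2\operatorname{pr}(S_n>k).\tag{4}$$

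*Proof.* Let $\chi_T(x)=\prod_{i\in T}(2x_i-1)$ and $\mathcal H=\{T:|T|<(n-k)/2\}$. Put

$$\psi=2^{-n}|\mathcal H|^{-1}\chi_{\{1,\dots,n\}}\Big(\sum_{T\in\mathcal H}\chi_T\Big)^2.$$

Its expansion contains only characters $\chi_T$ with $|T|>k$. Moreover $\sum_x|\psi(x)|=1$ and $\psi(1^n)=\operatorname{pr}(S_n>k)$. Take twice its positive and negative parts. $\square$

By Cramér's theorem, if $k/n\to\tanh\theta$ then $n^{-1}\log\operatorname{pr}(S_n>k)\to\log\cosh\theta-\theta\tanh\theta$. Equivalently,

$$\{s^n\operatorname{pr}(S_n>k)\}^{1/k}\to\kappa(s)\qquad\text{when }k/n\to\sqrt{1-s^2}.\tag{5}$$

**Lemma 3.** *Under Assumption A, let $0<r'<r$. For infinitely many $j$ there are $u,u',w,v,v'\in\mathcal A^j$ such that, for all words $x,z$,*

$$D(w;x,z):=\log\frac{f(xuwvz)\,f(xu'wv'z)}{f(xuwv'z)\,f(xu'wvz)}\ge r'^j .$$

*Proof.* Choose $r'<r_1<r<r_2<1$ with $r_2^2<r_1$. For infinitely many $j$ there are symbols $a,b$ and a word $w\in\mathcal A^j$ with $|\gamma_{j+2}(awb)|\ge r_1^j$. Let $D_0$ be the maximum of $D(w;\emptyset,\emptyset)$ over $u,u',v,v'\in\mathcal A^j$. For all such words,

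$$e^{-D_0}f(uwv')f(u'wv)\le f(uwv)f(u'wv')\le e^{D_0}f(uwv')f(u'wv).$$

Sum over $u$ ending in $a$, over $v$ beginning with $b$, and over all $u',v'$. This gives $|\gamma_{j+2}(awb)|\le D_0$.

Now fix maximizing words and expand $D(w;x,z)$ by (1). An interval contributes only if it meets both the position of $u$ and that of $v$. The intervals inside $uwv$ contribute $D_0$. The other contributing intervals have length $i>2j$, and there are at most $i$ of each length. Therefore

$$D(w;x,z)\ge r_1^j-4\sum_{i>2j}i\|\gamma_i\|_\infty=r_1^j-O(r_2^{2j}),$$

which exceeds $r'^j$ for large $j$. $\square$

**Lemma 4.** *Under Assumptions A and B, there are $\delta>0$ and $N_0$ with the following property. Let $k$ exceed the order of $h$, let $N\ge N_0$, and let $\mu^\pm$ be $k$-equivalent laws on $\mathcal A^N$. Suppose that*

$$\sum_W(\mu^+-\mu^-)(W)\log f(xWz)\ge D>0\qquad\text{for all words }x,z.$$

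*Then $R_k\ge\delta D/N$. If $\mu^\pm$ are only block $k$-equivalent, the same bound holds for $B_k$.*

*Proof.* Put $\Lambda=\log f-\log h$. By (1), $\log f$, $\log h$ and $\Lambda$ are additive under concatenation of two words, up to an error of at most some $C_0$. We may also assume $|\Lambda(x)|\le C_0|x|$. Near-additivity gives $f(xy)\ge e^{-C_0}f(x)f(y)$, so $f$ is ergodic, as is $h$.

We first show that $\Delta(f)>0>\Delta(h)$. The divergence $E_f\Lambda(Y_1^n)\ge0$ lies within $C_0$ of $n\Delta(f)$. If $\Delta(f)=0$, these divergences are bounded, so $f\ll h$, and ergodicity gives $f=h$. This contradicts $r>0$. The argument for $\Delta(h)$ is symmetric.

Let $f_{N+1},h_{N+1}$ be the marginals on words of length $N+1$. For $t\in[0,1]$, let $g_t^\pm$ concatenate independent words $W_i$ with law

$$\eta\mu^\pm+(1-\eta)\{tf_{N+1}+(1-t)h_{N+1}\}.$$

Their mean length is $\bar N=N+1-\eta$. By near-additivity and the law of large numbers,

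$$\Delta(g_t^\pm)=\lim_q\frac{E\Lambda(W_1\cdots W_q)}{q\bar N},$$

and this differs from $E\Lambda(W_1)/\bar N$ by at most $C_0/N$. Hence we can fix $\eta>0$ and $N_0$, depending only on $f$ and $h$, so that $\Delta(g_0^\pm)<0<\Delta(g_1^\pm)$ for $N\ge N_0$.

Change the laws of $W_1,\dots,W_q$ one at a time. Changing $t$ in this way shows that $\Delta(g_t^\pm)$ is Lipschitz in $t$. Changing the sign from $-$ to $+$ raises the expected value of $\log f$ by at least $\eta D$ at each step. It leaves the expected value of $\log h$ unchanged, because $\log h$ is a sum of functions of at most $k$ consecutive symbols. Thus $\Delta(g_t^+)-\Delta(g_t^-)\ge\eta D/(N+1)$. Choose $t$ with $\Delta(g_t^+)+\Delta(g_t^-)=0$ and apply (L). $\square$

**Lemma 5.** *A stationary binary two-state hidden Markov model with positive transition and emission probabilities and dependent observations satisfies Assumption A, and has $s_1<2r$. In particular $\sigma<2$.*

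*Proof.* Let $\Gamma$ be the transition matrix, $\pi$ its stationary row vector, and $E_0$, $E_1=I-E_0$ the diagonal emission matrices. Dependence implies that $\Gamma$ is invertible and that $E_0$ is not scalar. Put $T_y=\Gamma E_y$ and $T_w=T_{w_1}\cdots T_{w_j}$. Let $\|\cdot\|$ be the sum of the entries, and set $\tau(w)=|\det T_w|/\|T_w\|^2$. We have

$$f(awb)f(w)-f(aw)f(wb)=\det\begin{pmatrix}\pi E_a\\ \pi\end{pmatrix}\det(T_w)\det(T_b\mathbf 1,\ \mathbf 1).$$

The outer determinants are nonzero, and the four probabilities are uniformly comparable to $\|T_w\|$. Therefore $|\gamma_{j+2}(awb)|\asymp\tau(w)$, uniformly in $j$ and $w$. Positivity of $\Gamma$ gives a constant $C\ge1$ such that, for nonempty words,

$$\tau(u)\tau(v)\le\tau(uv)\le C\tau(u)\tau(v).$$

Let $\vartheta(w)=\lim_n\tau(w^n)^{1/n}>0$, which is the ratio of the smaller to the larger eigenvalue modulus of $T_w$. Then $\tau(w)\le\vartheta(w)\le r^{|w|}$. In particular $r>0$, while $r<1$ by filter forgetting.

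Suppose that $\vartheta(w)=r^{|w|}$ for each of $w=0,1,01$. Divided by its Perron eigenvalue, $T_y$ has the form $\zeta I+(1-\zeta)v_yl_y$. Here $\zeta=r\operatorname{sign}\det\Gamma$, and $v_y,l_y$ are positive right and left eigenvectors with $l_yv_y=1$. The product of these two normalized matrices has determinant $r^2$ and eigenvalue ratio $r^2$. Its trace is therefore

$$1+\zeta^2=2\zeta+(1-\zeta)^2(l_0v_1)(l_1v_0).$$

Thus $(l_0v_1)(l_1v_0)=1$, and the matrix $(l_yv_{y'})$ is singular. So $T_0$ and $T_1$ share a positive left or right eigenvector. Either possibility makes $E_0$ proportional to $E_1$, a contradiction.

Consequently some power $v$ of one of these three words satisfies $\tau(v)\le r^{|v|}/(2C^2)$. Cut $w\in\{0,1\}^j$ into blocks of length $|v|$ and a remainder. If $i$ blocks equal $v$, then $w$ consists of those blocks and at most $i+1$ other pieces, so $\tau(w)\le2^{-i}r^j$. Summing over $w$ gives

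$$\sum_w\tau(w)\le2^{|v|}\big(2^{|v|}-\tfrac12\big)^{j/|v|}r^j,$$

and hence $s_1<2r$. $\square$

The next proof uses a polynomial that approximates $1_{\{i=0\}}$ with summable error, a device found in Borwein, Erdélyi & Kós (1999).

**Lemma 6.** *In the setting of Section 4, let $g,g'$ be $k$-equivalent, with $k\ge3$. There is an absolute constant $C$ such that*

$$\sum_{j\le L}j|\nu_j-\nu_j'|\le C(L/k^2)^2\qquad\text{for all integers }1\le L\le k^2.$$

*Proof.* Let $q=\lfloor(k+2)/4\rfloor\ge k/6$. The identity

$$Q(L\sin^2\omega)=\Big(\frac{\sin q\omega}{q\sin\omega}\Big)^4$$

defines a polynomial $Q$ of degree $2q-2$. It satisfies $Q(0)=1$ and $0\le Q(i)\le L^2/(q^4i^2)$ for $1\le i\le L$.

For $1\le t\le L$, let $I_t$ indicate that the first zero after time 0 occurs at time $t$. Put $F_t=(1-Y_t)Q(Z_t)$, where $Z_t$ counts the zeros in $Y_1^{t-1}$. Different zeros have different values of $Z_t$, so

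$$\sum_t|F_t-I_t|\le\sum_{i=1}^LQ(i)\le e:=2L^2/q^4.$$

Reading backwards from time 0, define $I_s'$ and $F_s'$ likewise for a zero at time $-s$, where $0\le s<L$. Then $\sum_{s,t}|F_s'F_t-I_s'I_t|\le2e+e^2$.

Each $F_s'F_t$ has degree at most $4q-2\le k$, and so it has the same expectation under $g$ and $g'$. Also $E_g(I_s'I_t)=\nu_{s+t}$, with $\nu_1=0$, and each $j\le L$ equals $s+t$ for exactly $j$ pairs. The required sum is therefore at most $2(2e+e^2)$. $\square$

**Lemma 7.** *In the setting of Section 4, there are $\delta>0$ and $n_0$, depending only on $r_0$, such that for $k\ge3$ and $n\ge n_0$,*

$$B_k\ge\frac{\delta r_0^{2n}}{n}\quad\text{if }k\le2n+2,\qquad R_k\ge\frac{\delta r_0^{2n}}{n}\operatorname{pr}(S_n>k)\quad\text{if }k<n.$$

*Proof.* A gap of length $j$ is the word $1^{j-1}0$. Every word below is a sequence of gaps, and its loglikelihood is the sum of the corresponding $\log u_j$.

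*Step 1: two equivalent word laws.* Put $N=2n+8$ and consider the words of length $N$ given by

$$1\,1\,\xi\,1\,x_1\,1\,x_2\cdots1\,x_n\,1\,\xi'\,1\,1\,0,\qquad\xi,\xi',x_i\in\{0,1\}.$$

Their interior zeros lie at odd positions. They therefore avoid 00 and contain at most two odd gaps. The mixed second difference of the hidden Markov loglikelihood in $(\xi,\xi')$ vanishes if some $x_i=0$. For $x=1^n$ it equals

$$\phi_r(N)-2\phi_r(N-3)+\phi_r(N-6)\ge r^N/2,$$

because $\phi_r$ is positive at even arguments and negative at odd ones.

For the bound on $B_k$, fix $x=1^n$. Take $(\xi,\xi')$ uniform subject to $\xi=\xi'$ under $\mu^+$, and subject to $\xi\ne\xi'$ under $\mu^-$. These laws are block $k$-equivalent. In this case put $\beta=1$.

For the bound on $R_k$, take $(\xi,\xi')$ uniform. Under $\mu^\pm$, draw $x$ from $\alpha^\pm$ if $\xi=\xi'$, and from $\alpha^\mp$ otherwise. These laws are $k$-equivalent. In this case put $\beta=\operatorname{pr}(S_n>k)$.

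In both cases, using (4) in the second, the expected loglikelihood under $\mu^+$ exceeds that under $\mu^-$ by at least $\beta r^N/4$. Now append $N$ gaps of length 2 and one gap of length $2N+1$. The padded word has length $5N+1$ and at most three odd gaps. At least half of its gaps have length 2, and its mean gap length is at least 3.

*Step 2: a tie between the models.* Let $w_1$ consist of two gaps, of lengths 2 and 4. Its largest likelihood under $\mathcal M_0$ is $1/16$. Under the hidden Markov model with $\lambda=1/2$, its likelihood is

$$\tfrac1{16}(1+r/2)^2(1-r+r^2)=\tfrac1{16}\big\{1+(r^2+3r^3+r^4)/4\big\}>\tfrac1{16}.$$

So $w_1$ favours $\mathcal M_1$.

Let $w_0$ consist of two gaps, of lengths 2 and $2J$. Its largest likelihood under $\mathcal M_0$ has order $1/J$. Under $\mathcal M_1$ its likelihood is at most $4(1-\lambda)^2\lambda^{2J-2}=O(J^{-2})$, uniformly in the parameters. Fix a multiple $J$ of 3 so large that $w_0$ favours $\mathcal M_0$.

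Let $g_t^\pm$ concatenate padded words, copies of $w_1$ and copies of $w_0$. Choose their probabilities so that they occupy the fractions $\eta$, $(1-\eta)t$ and $(1-\eta)(1-t)$ of the time. Each fixed candidate satisfies $-Cj\le\log u_j\le0$ for some $C$. Apply the lower bound to one winning candidate at each endpoint, and the upper bound to the whole losing model. This gives $\eta\in(0,1/2]$, independent of $n$ and $k$, with $\Delta(g_0^\pm)<0<\Delta(g_1^\pm)$.

Each $V_i(g_t^\pm)$ is a finite-valued supremum of affine functions of $t\in[0,1]$, and hence is continuous. Fix $t$ with $\Delta(g_t^+)=-\Delta(g_t^-)$, and drop the subscript. The two laws are equivalent, so $V_0(g^+)=V_0(g^-)$. For all $\lambda,r$,

$$\ell(g^+;\lambda,r)-\ell(g^-;\lambda,r)\ge\frac{\eta\beta r^N}{4(5N+1)}.\tag{6}$$

*Step 3: the best value of $r$ is large.* Under $g^-$,

$$\nu_2\ge m/2,\qquad m_0:=\frac1{2J+2}\le m\le\frac13,\qquad\sum_{j\text{ odd}}\nu_j\le\frac1N.$$

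By (2), $\partial_\lambda\ell\ge(1-2m)/\lambda-m/(1-\lambda)>0$ for $\lambda<1/2$. We may therefore assume $\lambda\ge1/2$.

For even $j$ we have $\partial_r\phi_r(j)\ge0$, and $\partial_r\phi_r(2)=1/(1+r)$. For odd $j\ge3$, the inequality $1-r^{j-1}\ge(1-r)(j-2)r^{j-3}$ gives $\partial_r\phi_r(j)\ge-2r/(1-r)$. Hence

$$\partial_r\ell\ge m\Big(\frac1{2+r}-\frac1{2+2r}\Big)-\frac{2r}{N(1-r)}\ge r\Big\{\frac{m_0}{12}-\frac2{N(1-r)}\Big\}.$$

The supremum defining $V_1(g^-)$ may thus be restricted to $r\ge r_*:=\min\{r_0,\,1-24/(m_0N)\}$. For $N\ge48/m_0$ we have $r_*^N\ge e^{-48/m_0}r_0^N$. By (6),

$$2\Delta(g^+)=V_1(g^+)-V_1(g^-)\ge\frac{\eta e^{-48/m_0}\,\beta r_0^N}{4(5N+1)}.$$

Observation (L) completes the proof. $\square$

## References

Azzalini, A. (1983), 'Maximum likelihood estimation of order m for stationary stochastic processes', *Biometrika* **70**, 381–387.

Bogdanov, A., Mande, N. S., Thaler, J. & Williamson, C. (2019), 'Approximate degree, secret sharing, and concentration phenomena', *APPROX/RANDOM 2019*. arXiv:1906.00326.

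Borwein, P., Erdélyi, T. & Kós, G. (1999), 'Littlewood-type problems on [0,1]', *Proceedings of the London Mathematical Society* **79**, 22–46.

Cai, T. T. & Low, M. G. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *The Annals of Statistics* **39**, 1012–1041.

Cappé, O., Moulines, E. & Rydén, T. (2005), *Inference in Hidden Markov Models*, Springer, New York.

Douc, R. & Moulines, E. (2012), 'Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models', *The Annals of Statistics* **40**, 2697–2732.

Gao, X. & Song, P. X.-K. (2010), 'Composite likelihood Bayesian information criteria for model selection in high-dimensional data', *Journal of the American Statistical Association* **105**, 1531–1540.

Kahn, J., Linial, N. & Samorodnitsky, A. (1996), 'Inclusion-exclusion: exact and approximate', *Combinatorica* **16**, 465–477.

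Linial, N. & Nisan, N. (1990), 'Approximate inclusion-exclusion', *Combinatorica* **10**, 349–365.

Ng, C. T. & Joe, H. (2014), 'Model comparison with composite likelihood information criteria', *Bernoulli* **20**, 1738–1764.

Rydén, T. (1994), 'Consistent and asymptotically normal parameter estimates for hidden Markov models', *The Annals of Statistics* **22**, 1884–1895.

Sharan, V., Kakade, S., Liang, P. & Valiant, G. (2018), 'Prediction with a short memory', *Proceedings of the 50th ACM Symposium on Theory of Computing*. arXiv:1612.02526.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th edn, American Mathematical Society, Providence.

Varin, C. & Vidoni, P. (2003), 'Composite likelihood model selection', GRASPA Working Paper 18.

Varin, C. & Vidoni, P. (2005), 'A note on composite likelihood inference and model selection', *Biometrika* **92**, 519–528.
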